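# Sums of functions lower semicontinuous from above and solution sets of equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower semicontinuity from above, which is used in existence theorems for nonconvex equilibrium problems, is not preserved by addition. We show that this failure is measured by the Borel hierarchy. In any metric space, the characteristic function of a set is a sum of $n$ functions lower semicontinuous from above if and only if the set is of class $\Sigma^0_n$. The nonempty sets of minimizers of such sums are exactly the nonempty sets of class $\Pi^0_n$. The same description holds for pseudomonotone equilibrium problems whose bifunction is a sum of $n$ terms, each satisfying the triangle inequality and lower semicontinuous from above in the second variable. For functions with arbitrary range, finite Borel class does not guarantee a decomposition.

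**Keywords:** Equilibrium problems; generalized semicontinuity; Borel hierarchy.

## 1 Introduction

Given a nonempty subset $D$ of a metric space $(X,d)$ and a bifunction $f:D\times D\to\mathbb R$, the equilibrium problem asks for a point

$$\bar x\in D\ \text{ with }\ f(\bar x,y)\ge 0\ \text{ for every } y\in D. \tag{EP}$$

The choice $f(x,y)=h(y)-h(x)$ gives the minimization of $h$.

Without convexity, solutions can be obtained for the class $\mathcal A$ of bifunctions satisfying

$$f(x,y)\le f(x,z)+f(z,y),\qquad \forall x,y,z\in D$$

(see [1, 2]). Castellani, Pappalardo and Passacantando [3] proved that, for $f\in\mathcal A$ and $D$ compact, it is enough that one function $f(\bar z,\cdot)$ be lower semicontinuous from above. This weak form of semicontinuity appears in [5, 11], and it is compared with many related notions in the survey [14].

The class $\mathcal A$ is closed under addition, but lower semicontinuity from above is not. A counterexample is given in [3, Remark 4.1], and for this reason the results of [3] on systems return to ordinary semicontinuity. We are not aware of any description of the sums that can occur. We therefore consider the classes

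$$\mathcal S_n=\{\varphi_1+\dots+\varphi_n:\ \text{each } \varphi_i:D\to\mathbb R \text{ is lower semicontinuous from above}\}$$

and ask how many summands a given function needs, and which sets can be the minimizers of a function in $\mathcal S_n$.

In this paper we prove that each new summand gives exactly one new level of the Borel hierarchy. A function with finitely many values, or with values in $\mathbb N$, belongs to $\mathcal S_n$ if and only if its sublevel sets are of class $\Pi^0_n$. A nonempty set is the set of minimizers of some function in $\mathcal S_n$, with no restriction on its values, if and only if it is of class $\Pi^0_n$. We deduce a description of the nonempty solution sets of (EP) for pseudomonotone sums of bifunctions in $\mathcal A$ that are lower semicontinuous from above in the second variable. We do not characterize the members of $\mathcal S_n$ with arbitrary range, and we show that a Borel condition on the sublevel sets is not sufficient for them.

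## 2 Properties of class $\mathcal S_1$

Topological notions are relative to $D$, and $\mathbb N=\{0,1,2,\dots\}$. The function $\chi_A$ equals $1$ on $A$ and $0$ elsewhere.

The class $\Sigma^0_1$ consists of the open sets, $\Pi^0_n$ of the complements of $\Sigma^0_n$ sets, and $\Sigma^0_{n+1}$ of the countable unions of $\Pi^0_n$ sets. Thus $\Sigma^0_2=F_\sigma$ and $\Pi^0_2=G_\delta$. Each $\Sigma^0_n$ is closed under countable unions and finite intersections, and $\Sigma^0_n\cup\Pi^0_n\subseteq\Sigma^0_{n+1}$. A function is $\Sigma^0_n$-measurable if the preimages of open sets belong to $\Sigma^0_n$. For real functions this is the same as being of Baire class $n-1$ (see [9, Sections 22 and 24]).

Two classical facts will be used. They are needed only when $D$ is not separable.

- Every metric space has a base which is a countable union of locally finite families [8, Section 4.4].
- If every point of $D$ has an open neighbourhood $V$ with $A\cap V\in\Sigma^0_n$, then $A\in\Sigma^0_n$ (Montgomery [13]).

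**Definition 2.1.** [5, 11] A function $\varphi:D\to\mathbb R$ is *lower semicontinuous from above* if $\varphi(x)\le\lim_m\varphi(x_m)$ whenever $x_m\to x$ in $D$ and the sequence $\varphi(x_m)$ is nonincreasing. It is *upper semicontinuous from below* if $-\varphi$ is lower semicontinuous from above.

**Example 2.1.** Let $D=[0,1]$.

(a) Both $2x$ and $\chi_{\{0\}}(x)-x$ belong to $\mathcal S_1$, but their sum has no minimizer.

(b) List the rationals of $D$ without repetitions as $q_1,q_2,\dots$. Put $\varphi(q_k)=-1/k$, and $\varphi=1$ at irrational points. Nonincreasing sequences of values are eventually constant, and it follows that $\varphi\in\mathcal S_1$. The sublevel set $\{\varphi\le0\}$ is not even a $G_\delta$.

Let $G(\varphi)$ be the set of pairs $(x,t)\in D\times\mathbb R$ such that $\varphi(V)$ meets $[t,t+\delta)$ for every neighbourhood $V$ of $x$ and every $\delta>0$. For $V\subseteq D$, let $C(\varphi,V)$ be the set of points $t$ in the closure of $\varphi(V)$ such that $\varphi(V)\cap[t,t+\delta)=\emptyset$ for some $\delta>0$.

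**Proposition 2.1.** *Let $\varphi\in\mathcal S_1$.*

*(i) $\varphi$ is locally bounded from below.*

*(ii) If $(x,t)\in G(\varphi)$, then $\varphi(x)\le t$.*

*(iii) Every set $C(\varphi,V)$ is countable.*

*(iv) For each $x$, there are only countably many $t\le\varphi(x)$ such that $(x,t)$ lies in the closure of the graph of $\varphi$.*

*Proof.* A sequence tending to $-\infty$, or tending to $t$ with all terms at least $t$, has a nonincreasing subsequence. This gives (i) and (ii).

The intervals $(t,t+\delta)$ attached to the points of $C(\varphi,V)$ miss the closure of $\varphi(V)$. They are therefore pairwise disjoint, which gives (iii).

If $t<\varphi(x)$ and $(x,t)$ lies in the closure of the graph, then $(x,t)\notin G(\varphi)$ by (ii). Hence $t\in C(\varphi,B(x,1/k))$ for some integer $k\geq 1$, and (iv) follows from (iii). □

## 3 Level sets of sums

We first bound the complexity that $n$ summands can produce. No measurability is assumed of them.

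**Theorem 3.1.** *Let $\varphi_1,\dots,\varphi_n\in\mathcal S_1$, let $h=\varphi_1+\dots+\varphi_n$, and let $c\in\mathbb R$.*

*(i) There exists $P\in\Pi^0_n$ such that $\{h=c\}\subseteq P\subseteq\{h\le c\}$.*

*(ii) If $h$ is identically equal to $c$, then every $\varphi_i$ is $\Sigma^0_n$-measurable.*

*Proof.* Put $N=\{1,\dots,n\}$ and $\Phi=(\varphi_1,\dots,\varphi_n)$. For $t\in\mathbb R^n$ and $I\subseteq N$ write $t_I=\sum_{i\in I}t_i$. Let $Z$ be the closure in $D\times\mathbb R^n$ of the set $\{(y,\Phi(y)):h(y)=c\}$. Then $t_N=c$ for all $(x,t)\in Z$.

By Proposition 2.1(i), every point of $D$ has a neighbourhood $V$ such that $\Phi$ is bounded on $V\cap\{h=c\}$. Hence, for every closed $Y\subseteq Z$, the sections $Y(x)=\{t:(x,t)\in Y\}$ are compact (possibly empty), and

$$\{x:Y(x)\subseteq W\}\ \text{ is open for every open } W\subseteq\mathbb R^n. \tag{1}$$

For $(x,t)\in Z$ define

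$$I(x,t)=\{i\in N:(x,t_i)\in G(\varphi_i)\}.$$

This set is nonempty. Indeed, take $y_m\to x$ with $\Phi(y_m)\to t$ and $h(y_m)=c=t_N$. For each $m$ some index $i$ satisfies $\varphi_i(y_m)\ge t_i$, and one index does so for infinitely many $m$.

*Step 1: labels.* A *label* $\alpha$ consists of a nonempty set $I_\alpha\subseteq N$, a closed set $U_\alpha\subseteq D$, and numbers $p_j<q_j$ for $j\in N\setminus I_\alpha$. We require that $U_\alpha$ have an open neighbourhood $V$ with

$$\varphi_j(V)\cap[p_j,q_j)=\emptyset,\qquad\forall j\notin I_\alpha. \tag{2}$$

Let $|\alpha|$ be the cardinality of $I_\alpha$, and set

$$c_\alpha=c-\sum_{j\notin I_\alpha}p_j,\qquad Y_\alpha=\{(x,t)\in Z:\ x\in U_\alpha,\ t_j=p_j\ \ \forall j\notin I_\alpha\},$$

$$W_\alpha=\{t:t_{I_\alpha}>c_\alpha\}\cup\{t:t_j<q_j\ \ \forall j\notin I_\alpha\}.$$

The set $Y_\alpha$ is closed and $W_\alpha$ is open. Every $(x,t)\in Y_\alpha$ satisfies

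$$t\in W_\alpha,\qquad t_{I_\alpha}=c_\alpha,\qquad I(x,t)\subseteq I_\alpha. \tag{3}$$

Denote by $\omega$ the label with $I_\omega=N$ and $U_\omega=D$. Then $Y_\omega=Z$ and $c_\omega=c$.

Fix a base of $D$ which is a countable union of locally finite families, and write each of its members $V$ as a countable union of closed sets. Attach to $V$ all labels satisfying (2) for which $U_\alpha$ is one of these closed sets, $p_j\in C(\varphi_j,V)$, and $q_j$ is rational. By Proposition 2.1(iii), countably many labels are attached to each $V$.

Let $\mathcal T$ consist of all these labels and $\omega$. It is an increasing union of subfamilies $\mathcal T_m$ such that each indexed family $(U_\alpha)_{\alpha\in\mathcal T_m}$ is locally finite. Moreover,

$$\text{every }(x,t)\in Z\text{ belongs to }Y_\alpha\text{ for some }\alpha\in\mathcal T\text{ with }I_\alpha=I(x,t). \tag{4}$$

To see this, use the definition of $G(\varphi_j)$ to choose a basic neighbourhood $V$ of $x$ and rationals $q_j>t_j$ with $\varphi_j(V)\cap[t_j,q_j)=\emptyset$ for all $j\notin I(x,t)$. Since $(x,t)\in Z$, we have $t_j\in C(\varphi_j,V)$, and we may take $p_j=t_j$.

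*Step 2: the sets $P_\alpha$.* By induction on $k$ and $|\alpha|$, define for $\alpha\in\mathcal T$

$$R_k(x)=\bigcup\{W_\beta:\ \beta\in\mathcal T,\ |\beta|<k,\ x\in P_\beta\},\qquad P_\alpha=\{x:\ Y_\alpha(x)\not\subseteq R_{|\alpha|}(x)\}.$$

Thus $R_1(x)=\emptyset$, $R_k(x)\subseteq R_{k+1}(x)$, and $P_\alpha\subseteq U_\alpha$. We claim that, for closed $Y\subseteq Z$ and open $W\subseteq\mathbb R^n$,

$$\{x:\ Y(x)\subseteq W\cup R_k(x)\}\in\Sigma^0_k. \tag{5}$$

With $W=\emptyset$ this gives $P_\alpha\in\Pi^0_k$ when $|\alpha|=k$.

For $k=1$ the claim is (1). Let $k\ge2$ and assume it for smaller values. Since $Y(x)$ is compact, the set in (5) is the union of the sets

$$Q_B=\Big\{x:\ Y(x)\subseteq W\cup\bigcup_{\beta\in B}W_\beta\Big\}\cap\bigcap_{\beta\in B}P_\beta,$$

where $B$ runs over the finite subsets of $\{\beta\in\mathcal T:|\beta|<k\}$. Each $Q_B$ belongs to $\Sigma^0_k$. For fixed $m$, the sets $Q_B$ with $B\subseteq\mathcal T_m$ form a locally finite family, so their union belongs to $\Sigma^0_k$ by Montgomery's theorem. Taking the union over $m$ proves (5).

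*Step 3: three properties.* First,

$$(x,t)\in Z,\ \ |I(x,t)|<k\quad\Longrightarrow\quad t\in R_k(x). \tag{6}$$

Take $\alpha$ as in (4). If $x\in P_\alpha$, then $t\in W_\alpha\subseteq R_k(x)$. If $x\notin P_\alpha$, then $t\in Y_\alpha(x)\subseteq R_{|\alpha|}(x)\subseteq R_k(x)$.

Second,

$$x\in P_\alpha\quad\Longrightarrow\quad\sum_{i\in I_\alpha}\varphi_i(x)\le c_\alpha. \tag{7}$$

Choose $t\in Y_\alpha(x)\setminus R_{|\alpha|}(x)$. By (3) and (6), $I(x,t)=I_\alpha$. Proposition 2.1(ii) gives $\varphi_i(x)\le t_i$ for all $i\in I_\alpha$, and we add these inequalities.

Third,

$$h(x)=c\quad\Longrightarrow\quad\Phi(x)\in Z(x)\setminus R_n(x). \tag{8}$$

Clearly $\Phi(x)\in Z(x)$. Suppose that $\Phi(x)\in W_\beta$, where $|\beta|<n$ and $x\in P_\beta$. By (7), $\Phi(x)$ is not in the first of the two sets forming $W_\beta$. Hence $\varphi_j(x)<q_j$ for all $j\notin I_\beta$. Since $x\in U_\beta$, condition (2) improves this to $\varphi_j(x)<p_j$. There is at least one such $j$, so adding these inequalities to (7) yields $h(x)<c$, a contradiction.

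*Step 4: conclusion.* The set $P=P_\omega$ belongs to $\Pi^0_n$. It contains $\{h=c\}$ by (8) and is contained in $\{h\le c\}$ by (7). This proves (i).

Now let $h\equiv c$. If $t\in Z(x)\setminus R_n(x)$, then $I(x,t)=N$ by (6), so $\varphi_i(x)\le t_i$ for all $i$. Both sides have sum $c$, hence $t=\Phi(x)$. Together with (8), this shows that $Z(x)\setminus R_n(x)=\{\Phi(x)\}$. Therefore $\Phi^{-1}(W)$ is the set in (5) with $Y=Z$ and $k=n$, which proves (ii). □

**Remark 3.1.** Theorem 3.1 relates to earlier results as follows.

(a) For $n=1$, statement (i) implies that the minimizers of a function in $\mathcal S_1$ form a closed set. This elementary fact is used in the proof of [3, Theorem 3.3].

(b) By Example 2.1(b), one cannot in general take $P=\{h\le c\}$.

(c) By (ii) with $n=2$, a function which is both lower semicontinuous from above and upper semicontinuous from below, as in [3, Example 3.1], is of Baire class one. More generally, every function in the lineality space of the convex cone $\bigcup_n\mathcal S_n$ is of finite Baire class.

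## 4 Existence of decompositions

We now prove a converse. The construction refines the topology one Borel class at a time, a classical device [9, Section 22]. We record the refinements by nested infinite sets of integers. This idea is borrowed from the representation theorem of Debs and Saint Raymond [7] and from the method of true stages [6, 12], although no result of these works is needed. The additional step is to turn the nested sets into real functions whose successive differences belong to $\mathcal S_1$.

Give $\{0,\dots,6\}^{\mathbb N}$ the product topology. For $u$ in this compact space put

$$\operatorname{supp}u=\{k:u_k\ne0\},\qquad\langle u\rangle=\sum_{k\ge0}u_k10^{-k}.$$

The map $u\mapsto\langle u\rangle$ is continuous and strictly increasing for the lexicographic order, so it is a homeomorphism onto its image. A *code* is a map $a:D\to\{0,1,2\}^{\mathbb N}$ such that $a(x)$ has infinite support for every $x$.

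**Lemma 4.1.** *If $u^m\to u$, every $u^m$ has infinite support, and $\langle u^m\rangle$ is nondecreasing, then $u$ has infinite support.*

*Proof.* Otherwise, for large $m$, the sequence $u^m$ contains all the nonzero digits of $u$ and some further ones. Then $\langle u^m\rangle>\langle u\rangle$, which is impossible for a nondecreasing sequence with limit $\langle u\rangle$. □

**Lemma 4.2.** *Let $\rho$ be a metric on $D$, let $a$ be a $\rho$-continuous code, and let $\mathcal F$ be a countable family of $\rho$-closed sets. There exists a code $b$ such that:*

*(i) $\operatorname{supp}b(x)\subseteq\operatorname{supp}a(x)$ for every $x$;*

*(ii) every member of $\mathcal F$ is the preimage under $b$ of an open set;*

*(iii) $x\mapsto\langle b(x)\rangle$ is $\rho$-lower semicontinuous;*

*(iv) if $\rho(x_m,x)\to0$ and $b(x_m)$ converges to a sequence $u$ with infinite support, then $u=b(x)$.*

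*Proof.* We may assume that $D\in\mathcal F$ and $\emptyset\notin\mathcal F$. Enlarging $\mathcal F$, we may also assume that with each $F$ it contains all the closed sets

$$F^{(k)}=\{y:\rho(y,F)\le2^{-k}\},\qquad k\in\mathbb N.$$

List $\mathcal F$ as $F_0,F_1,\dots$, with repetitions allowed.

Let $k_0(x)=\min\operatorname{supp}a(x)$. Let $k_{r+1}(x)$ be the least $k>k_r(x)$ in $\operatorname{supp}a(x)$ such that

$$x\in F_r\quad\text{or}\quad x\notin F_r^{(k)}. \tag{9}$$

Such a $k$ exists because $F_r$ is closed and the support is infinite. Define

$$b_k(x)=\begin{cases}1&\text{if }k=k_r(x)\text{ and }x\in F_r,\\ 2&\text{if }k=k_r(x)\text{ and }x\notin F_r,\\ 0&\text{if }k\notin\{k_0(x),k_1(x),\dots\}.\end{cases}$$

Property (i) is clear. Property (ii) holds because $x\in F_r$ exactly when the $(r+1)$-th nonzero digit of $b(x)$ equals $1$, and this is an open condition on $b(x)$.

(iii) Fix $x$. We claim that for each $k$ there is a $\rho$-neighbourhood $V_k$ of $x$ such that

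$$y\in V_k,\quad b_l(y)=b_l(x)\ \ \forall l<k\qquad\Longrightarrow\qquad b_k(y)\ge b_k(x).$$

Only the case $k=k_r(x)$ needs proof. Choose $V_k$ so that $a_k$ is constant on it and so that it misses each of the sets $F_r$ and (when $r\ge1$) $F_{r-1}^{(k)}$ that does not contain $x$.

Let $y$ satisfy the premise. Then $k_s(y)=k_s(x)$ for $s<r$, and $k_r(y)\ge k$. Also $k\in\operatorname{supp}a(y)$. If $r\ge1$, then $y\in F_{r-1}$ if and only if $x\in F_{r-1}$, so condition (9) for the index $r-1$ and the integer $k$ passes from $x$ to $y$. In all cases $k_r(y)=k$. Hence $b_k(y)\ge1$, and $b_k(y)=2$ when $b_k(x)=2$. This proves the claim.

For $y\in V_0\cap\dots\cap V_K$, either $b(y)$ is lexicographically larger than $b(x)$, or the two agree up to position $K$. Thus $\langle b(y)\rangle\ge\langle b(x)\rangle-10^{-K}$, and (iii) follows.

(iv) Fix $r$. Since $u$ has infinite support, for large $m$ the integer $k=k_{r+1}(x_m)$ and the value $\chi_{F_r}(x_m)$ do not depend on $m$. If this value is $1$, then $x\in F_r$. If it is $0$, then $\rho(x_m,F_r)>2^{-k}$ by (9), so $x\notin F_r$. Therefore, for every $F\in\mathcal F$, we have $\chi_F(x_m)=\chi_F(x)$ for large $m$.

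The digits $b_0(y),\dots,b_K(y)$ are determined by $a_0(y),\dots,a_K(y)$ and by the membership of $y$ in the sets $F_r$ and $F_r^{(k)}$ with $r,k\le K$. These finitely many sets belong to $\mathcal F$, and $a$ is $\rho$-continuous. Hence $b(x_m)\to b(x)$. □

**Theorem 4.1.** *Suppose that the range of $h:D\to\mathbb R$ contains no strictly decreasing sequence and that $\{h\le c\}\in\Pi^0_n$ for every $c\in\mathbb R$. Then $h\in\mathcal S_n$, and one of the $n$ summands can be taken lower semicontinuous.*

*Proof.* For $n=1$ the function $h$ is lower semicontinuous, so let $n\ge2$. Let $\mathcal F_n$ consist of the sets $\{h\le c\}$ with $c$ rational. For $j=n-1,\dots,1$ choose a countable family $\mathcal F_j\subseteq\Pi^0_j$ such that the complement of each member of $\mathcal F_{j+1}$ is a union of members of $\mathcal F_j$.

Put $d_0=d$, and let $a^0$ be the constant code $(1,1,\dots)$. Let $1\le j\le n-1$, and suppose that $a^{j-1}$ is $d_{j-1}$-continuous and that the members of $\mathcal F_j$ are $d_{j-1}$-closed. This holds for $j=1$. Apply Lemma 4.2 to $d_{j-1}$, $a^{j-1}$ and $\mathcal F_j$ to get a code $a^j$, and set

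$$\lambda_j(x)=3^{-j}\langle a^j(x)\rangle,\qquad d_j(x,y)=d_{j-1}(x,y)+|\lambda_j(x)-\lambda_j(y)|.$$

The code $a^j$ is $d_j$-continuous. By Lemma 4.2(ii) the members of $\mathcal F_j$ are $d_j$-open, so those of $\mathcal F_{j+1}$ are $d_j$-closed and the induction continues. At the last step we find that $h$ is $d_{n-1}$-lower semicontinuous.

For $1\le j\le n-1$ we have the following property:

$$\begin{gathered}\text{if } d(x_m,x)\to0 \text{ and } a^j(x_m) \text{ converges to a sequence with infinite support,}\\ \text{then } d_j(x_m,x)\to0 \text{ along a subsequence.}\end{gathered} \tag{10}$$

Indeed, pass to a subsequence along which $a^i(x_m)\to u^i$ for every $i\le j$. The supports are nested by Lemma 4.2(i), so every $u^i$ has infinite support. Applying Lemma 4.2(iv) successively for $i=1,\dots,j$ gives $u^i=a^i(x)$ and $d_i(x_m,x)\to0$.

Now define

$$\varphi_1=\lambda_1,\qquad\varphi_{j+1}=\lambda_{j+1}-\lambda_j\quad(1\le j\le n-2),\qquad\varphi_n=h-\lambda_{n-1}.$$

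These functions add up to $h$. By Lemma 4.2(iii) and the $d_j$-continuity of $\lambda_j$, the function $\varphi_{j+1}$ is $d_j$-lower semicontinuous for $0\le j\le n-1$. In particular, $\varphi_1$ is lower semicontinuous.

Let $1\le j\le n-1$, let $d(x_m,x)\to0$, and let $\varphi_{j+1}(x_m)$ be nonincreasing. Passing to a subsequence, assume that $a^j(x_m)\to u$. It suffices to show that $u$ has infinite support. Then (10) and the $d_j$-lower semicontinuity give $\varphi_{j+1}(x)\le\lim_m\varphi_{j+1}(x_m)$.

If $j\le n-2$, then

$$\varphi_{j+1}(y)=-3^{-j-1}\big\langle3a^j(y)-a^{j+1}(y)\big\rangle.$$

By Lemma 4.2(i), the sequence $3a^j(y)-a^{j+1}(y)$ has digits in $\{0,\dots,6\}$ and has the same support as $a^j(y)$. Along a further subsequence, $3a^j(x_m)-a^{j+1}(x_m)$ converges to a sequence with the same support as $u$. This support is infinite by Lemma 4.1.

If $j=n-1$, the assumption on the range lets us pass to a subsequence along which $h(x_m)$ is nondecreasing. Then $\lambda_{n-1}(x_m)=h(x_m)-\varphi_n(x_m)$ is nondecreasing, and Lemma 4.1 applies directly. □

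Theorems 3.1 and 4.1 together determine the number of summands.

**Theorem 4.2.** *Suppose that $h:D\to\mathbb R$ takes only finitely many values in each half-line $(-\infty,c]$. Then $h\in\mathcal S_n$ if and only if $\{h\le c\}\in\Pi^0_n$ for every $c\in\mathbb R$. In particular, for every $A\subseteq D$,*

$$\chi_A\in\mathcal S_n\quad\Longleftrightarrow\quad A\in\Sigma^0_n.$$

*Proof.* Sufficiency is Theorem 4.1. Conversely, if $h\in\mathcal S_n$, then $\{h\le c\}$ is the union of the finitely many sets $P$ that Theorem 3.1(i) provides for the values of $h$ not exceeding $c$. □

**Example 4.1.** On $[0,1]$, the least number of summands is two for the characteristic function of the rationals and three for that of the irrationals. It is four for the characteristic function of the numbers normal in base $2$, since this set belongs to $\Pi^0_3\setminus\Sigma^0_3$ [10].

**Remark 4.1.** Let $D$ be uncountable, complete and separable. Then $\Sigma^0_\xi\ne\Pi^0_\xi$ for every countable ordinal $\xi\ge1$ [9, Theorem 22.4], with the following consequences.

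(a) All the inclusions $\mathcal S_n\subseteq\mathcal S_{n+1}$ are strict, and some Borel characteristic functions belong to no $\mathcal S_n$. By contrast, finite sums of lower and upper semicontinuous functions, studied for instance in [4], never leave the first Baire class.

(b) Theorem 3.1(ii) is sharp for every $n\ge2$. Run the proof of Theorem 4.1 with $h=0$, including in $\mathcal F_{n-1}$ a set $F\in\Pi^0_{n-1}\setminus\Sigma^0_{n-1}$. By Lemma 4.2(ii), $F$ is the preimage of an open set under $\varphi_n=-\lambda_{n-1}$. Hence $\varphi_n$ is not $\Sigma^0_{n-1}$-measurable.

The assumption on the range in Theorem 4.1 cannot be dropped, even if more summands are allowed.

**Proposition 4.1.** *Let $D$ be the Cantor set. There exists $h:D\to\mathbb Q\cap[0,1]$ such that every set $\{h=q\}$ belongs to $\Sigma^0_3$ and $h$ belongs to no $\mathcal S_n$. In particular, $h$ is of Baire class two and its sublevel sets belong to $\Pi^0_3$.*

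*Proof.* Choose pairwise disjoint nonempty clopen sets $D_1,D_2,\dots$, and put $h=0$ outside their union. We define $h$ on $D_n$ by diagonalization. Let $N=\{1,\dots,n\}$.

The nonempty closed subsets of $D\times[-n,n]$ form a compact metric space under the Hausdorff distance. Every nonempty compact metric space is a continuous image of the Cantor set. Hence there is a continuous map $x\mapsto(Z^x_1,\dots,Z^x_n)$ from $D_n$ onto the $n$-tuples of such sets. For $x\in D_n$, $I\subseteq N$ and $s\in\mathbb R^n$, put

$$K(x,I,s)=\Big\{\sum_{i\in I}t_i:\ (x,t_i)\in Z^x_i\ \text{ and }\ t_i\le s_i\ \ \forall i\in I\Big\},$$

with $K(x,\emptyset,s)=\{0\}$. These sets are uniformly bounded and have closed graph with respect to $x$. Their Lebesgue measure is therefore upper semicontinuous in $x$, and

$$E(I,s)=\{x\in D_n:\ K(x,I,s)\text{ is null}\}\in\Pi^0_2.$$

Let $\mu_i(x)$ be the infimum of the set consisting of $n$ and of all numbers $s_i$ such that $s\in\mathbb Q^n$ and

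$$x\in E(I\setminus\{i\},s)\setminus E(I,s)\quad\text{for some }I\ni i. \tag{11}$$

Then $\mu_i(x)\in[-n,n]$, and $\{\mu_i<r\}\in\Sigma^0_3$ for every $r$. Write $\mu=(\mu_1,\dots,\mu_n)$ and $L(x)=K(x,N,\mu(x))$.

If $s\in\mathbb Q^n$ and $s_i<\mu_i(x)$ for all $i$, induction on $|I|$ shows that every $K(x,I,s)$ is null. The set $L(x)$ is covered by the countably many translates $K(x,I,s)+\sum_{j\notin I}\mu_j(x)$ of these sets. So $L(x)$ is compact and null, and it omits some $q\in\mathbb Q\cap[0,1]$.

By compactness, $q\notin L(x)$ if and only if $q\notin K(x,N,s)$ for some $s\in\mathbb Q^n$ with $s_i>\mu_i(x)$ for all $i$. Hence the sets $\{x:q\notin L(x)\}$, $q\in\mathbb Q\cap[0,1]$, belong to $\Sigma^0_3$ and cover $D_n$. Write each of them as a countable union of $\Pi^0_2$ sets, list all the pieces in one sequence, and make them disjoint. This defines $h:D_n\to\mathbb Q\cap[0,1]$ with level sets in $\Sigma^0_3$ and

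$$h(x)\notin L(x),\qquad\forall x\in D_n. \tag{12}$$

Suppose that $h=\varphi_1+\dots+\varphi_n$ with $\varphi_i\in\mathcal S_1$. The summands are bounded below by Proposition 2.1(i) and compactness, and hence bounded, since $h$ is bounded. After adding zero summands, we may assume that $|\varphi_i|\le n$. Choose $x\in D_n$ such that each $Z^x_i$ is the closure of the graph of $\varphi_i$.

If $i\in I$ and $s_i\le\varphi_i(x)$, then by Proposition 2.1(iv) the set $K(x,I,s)$ is a countable union of translates of $K(x,I\setminus\{i\},s)$. So (11) fails for such $s$, and $\varphi_i(x)\le\mu_i(x)$ for all $i$. This gives $h(x)\in L(x)$, contradicting (12). □

We do not know whether every bounded function of Baire class one belongs to some $\mathcal S_n$.

## 5 Solution sets of equilibrium problems

Recall that $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. The next result puts no restriction on the values of the functions involved.

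**Theorem 5.1.** *For a nonempty set $E\subseteq D$ and $n\ge1$, the following are equivalent.*

*(i) $E\in\Pi^0_n$.*

*(ii) $E$ is the set of minimizers of a function in $\mathcal S_n$.*

*(iii) $E$ is the solution set of (EP) for a pseudomonotone bifunction $f=f_1+\dots+f_n$, where $f_i\in\mathcal A$ and $f_i(x,\cdot)$ is lower semicontinuous from above for all $i$ and all $x\in D$.*

*Proof.* If (i) holds, then $\chi_{D\setminus E}\in\mathcal S_n$ by Theorem 4.2, and its set of minimizers is $E$. This gives (ii).

If $E$ is the set of minimizers of $\varphi_1+\dots+\varphi_n$ with $\varphi_i\in\mathcal S_1$, then (iii) holds with $f_i(x,y)=\varphi_i(y)-\varphi_i(x)$.

Assume (iii), so that $f\in\mathcal A$. Fix $\bar x\in E$ and put $h=f(\bar x,\cdot)$. This function is nonnegative and belongs to $\mathcal S_n$. If $y\in E$, then $f(y,\bar x)\ge0$, so $h(y)=0$ by pseudomonotonicity. Conversely, if $h(y)=0$, then

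$$f(y,z)\ge f(\bar x,z)-f(\bar x,y)=h(z)\ge0,\qquad\forall z\in D,$$

so $y\in E$. Thus $E=\{h=0\}=\{h\le0\}$, and Theorem 3.1(i) gives $E\in\Pi^0_n$. □

**Remark 5.1.** Pseudomonotonicity is needed in (iii). Let $E$ be any nonempty subset of $D$ and fix $e\in E$. Put $f(x,x)=0$ and, for $x\ne y$,

$$f(x,y)=\begin{cases}2&\text{if }x=e,\\ \chi_E(x)-1&\text{if }y=e,\\ 1&\text{otherwise.}\end{cases}$$

A check of cases shows that $f\in\mathcal A$. Every $f(x,\cdot)$ is lower semicontinuous, and the solution set of (EP) is $E$.

**Remark 5.2.** The sums above have terms depending on the same variable. In the systems of [3, Section 4] the variables are separated, and the failure of additivity can be bypassed. Let $D=\prod_{i=1}^mD_i$ with each $D_i$ compact, and let $f_i:D\times D_i\to\mathbb R$ satisfy

$$f_i(x,y_i)\le f_i(x,z_i)+f_i(z,y_i),\qquad\forall x,y,z\in D.$$

Suppose that, for some $\bar z\in D$, each $f_i(\bar z,\cdot)$ is lower semicontinuous from above. A function of this kind attains its minimum on a compact set [5], so each $f_i(\bar z,\cdot)$ has a minimizer $\bar x_i$. For $\bar x=(\bar x_1,\dots,\bar x_m)$ we obtain

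$$f_i(\bar x,y_i)\ge f_i(\bar z,y_i)-f_i(\bar z,\bar x_i)\ge0,\qquad\forall i,\ \forall y_i\in D_i.$$

Hence [3, Theorem 4.1] remains true with lower semicontinuity from above in place of lower semicontinuity.
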